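\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\LV}{\mathcal{L}_\mathbb{V}}
\newcommand{\tL}{\tilde{\mathcal{L}}_m}
\newcommand{\PV}{P_\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[A corrected error bound for bilinear eDMD]{A short proof of a corrected finite-data error bound for bilinear extended DMD}
\author{Claude}
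\date{Autonomous unpublished manuscript}

\begin{abstract}
Data-based control with extended Dynamic Mode Decomposition calls for error bounds that are uniform in the control. Schaller, Worthmann, Philipp, Peitz and N\"uske stated such a bound for linear finite elements in dimension~$d$: accuracy~$\varepsilon$ with probability $1-\delta$ from mesh size $\mathcal O(\varepsilon)$ and $\mathcal O(\varepsilon^{-2-2d}\delta^{-1})$ samples. We show that it is false as stated and give a short proof of a corrected version. If the control enters the surrogate in the right time order, and the vector fields have Lipschitz derivatives and do not point out of the domain, then $\mathcal O(\varepsilon^{-2-d}\log\frac{2}{\varepsilon\delta})$ samples suffice. The proof consists of the scalar Bernstein inequality and one energy estimate. None of the three conditions can be omitted if the mesh size is proportional to~$\varepsilon$. For general locally Lipschitz systems, we obtain the originally stated orders for a stabilized surrogate sampled on a larger domain.
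\end{abstract}

\maketitle

\section{Introduction}

A model learned from data can support optimal or predictive control only if it is accurate for every input that the optimizer may select. We study this question for extended Dynamic Mode Decomposition (eDMD), which approximates the Koopman generator on the span of finitely many observables~\cite{Will15,Klus20}. The finite dictionary causes a \textit{projection error}, and the finite sample an \textit{estimation error}. Zhang and Zuazua~\cite{ZZ} analyzed both for autonomous systems and finite elements. Further bounds on the estimation error can be found in~\cite{Nusk23,Llam24,Fass26}.

The system under consideration is
\begin{equation}\label{eq:ode}
 \dot x(t)=f_{u(t)}(x(t)),\qquad f_u:=g_0+\sum\nolimits_{i=1}^{n_c}u_ig_i,
\end{equation}
where $g_0,\dots,g_{n_c}:\RR^d\to\RR^d$ are locally Lipschitz. A \textit{control} is a measurable function on $[0,T]$ with values in a bounded set $\UU\subset\RR^{n_c}$, and $x(t;x_0,u)$ is the solution starting at~$x_0$. For a compact set $\XX\subset\RR^d$, let
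\[
 \calA(t):=\{x_0\in\XX\mid x(s;x_0,u)\in\XX\text{ for all }s\in[0,t]\}.
\]
Let $\tilde z_m$ be the prediction of an observable $\varphi\in\mathcal C^2(\XX)$ by the bilinear eDMD surrogate~\cite{Peit20}, built from linear finite elements of mesh size~$h$ and $m$ uniform samples. The main result of Schaller, Worthmann, Philipp, Peitz and N\"uske \cite[Theorem~6]{SWPPN} asserts that
\begin{equation}\label{eq:claim}
 \mathbb P\Big(\|\varphi(x(t;\cdot,u))-\tilde z_m(t;\cdot,u)\|_{L^2(\calA(t))}\le\varepsilon\Big)\ge1-\delta
\end{equation}
for all controls, for some $h=\mathcal O(\varepsilon)$ and all $m\ge\underline m=\mathcal O(\varepsilon^{-2-2d}\delta^{-1})$. Their argument passes through the projected dynamics and two auxiliary boundary value problems. It imports the matrix estimates of~\cite{Nusk23} and a convergence theorem for hyperbolic equations from~\cite{QV}. We know of no other proof.

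The assertion cannot be proved at full strength, because it is false. First, the surrogate in \cite[Equation~(8)]{SWPPN} reads the control in the wrong time order (Example~\ref{ex:order}), which is easily mended. Second, if trajectories leave~$\XX$, the error on $\calA(t)$ may tend to infinity under mesh refinement, even for a constant vector field, congruent cells and infinite data (Proposition~\ref{prop:outflow}). Moreover, for merely Lipschitz fields, a mesh size proportional to~$\varepsilon$, as used in~\cite{SWPPN}, does not suffice (Proposition~\ref{prop:rough}).

Our main contribution is a short proof of the corrected statement, Theorem~\ref{thm:main}. With the right time order, and for fields that have Lipschitz derivatives and do not point out of~$\XX$, it gives~\eqref{eq:claim} with $h$ proportional to $\varepsilon$ and $\underline m=\mathcal O(\varepsilon^{-2-d}\log\frac2{\varepsilon\delta})$. The key is the single inequality
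\[
 \|(\tL^u-\LV^u)v\|\le h\|\nabla v\|
\]
between the empirical and the projected generator. It makes the surrogate stable, since $h\|\nabla v\|\le c\|v\|$ for finite elements. It also makes the surrogate consistent, since the interpolant of the exact solution has a bounded gradient. We can therefore compare the surrogate directly with this interpolant, without an intermediate dynamical system or an imported convergence theorem.

The same argument applies to merely Lipschitz fields that do not point out of~$\XX$, but then it needs $\mathcal O(\varepsilon^{-4-2d}\log\frac2{\varepsilon\delta})$ samples, which falls short of the count in~\cite{SWPPN}. That count is recovered for every system~\eqref{eq:ode} if one samples on a larger domain and adds a cut-off and a small viscosity to the surrogate (Proposition~\ref{prop:general}).

The tools are classical. Energy estimates against an interpolant and artificial viscosity belong to the standard theory of Galerkin methods~\cite{QV}. Our treatment of the normal equations follows Cohen, Davenport and Leviatan~\cite{CDL}, and least-squares theory was applied to eDMD in~\cite{Fass26}. \v{C}ukarska et al.~\cite{Cuka26} transfer quasi-dissipativity to the empirical generator to prove convergence, without rates, for autonomous systems. They also exhibit an instability caused by an irregular sampling density. That the stability of continuous Galerkin schemes hinges on boundary conditions is well known, see, e.g.,~\cite{Abgr20}.

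Section~\ref{sec:edmd} defines the surrogate. Section~\ref{sec:est} bounds the estimation error. Section~\ref{sec:main} contains the main theorem, followed by the counterexamples, which its proof does not use. Section~\ref{sec:control} treats general systems under state constraints, and Section~\ref{sec:concl} concludes.

\section{Koopman generator and bilinear eDMD}\label{sec:edmd}

This section fixes the notation and the surrogate. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\XX)$. Elements of $\mathcal C^2(\XX)$ are restrictions of $\mathcal C^2$-functions on~$\RR^d$.

\subsection{eDMD for constant controls}

For $u\in\RR^{n_c}$, the Koopman generator is $\calL^uv=f_u\cdot\nabla v$. Let $\VV$ be the span of the dictionary $\psi_1,\dots,\psi_N$, let $\PV$ be the orthogonal projection onto~$\VV$, and put $\LV^u:=\PV\calL^u|_\VV$. Data points $y_1,\dots,y_m\in\XX$ define the form
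\[
 \langle v,w\rangle_m:=\frac{|\XX|}{m}\sum_{l=1}^mv(y_l)w(y_l).
\]
If it is positive definite on~$\VV$, the eDMD estimator $\tL^u:\VV\to\VV$ is determined by
\begin{equation}\label{eq:normal}
 \langle\tL^uv,w\rangle_m=\langle\calL^uv,w\rangle_m\qquad\forall\,v,w\in\VV.
\end{equation}
Its matrix is the usual $\tilde C_m^{-1}\tilde A_m$ of~\cite{Klus20,SWPPN}.

\subsection{The bilinear surrogate}

We use~\eqref{eq:normal} only for $e_0=0$ and the unit vectors $e_1,\dots,e_{n_c}$. For general $u$, we set
\begin{equation}\label{eq:affine}
 \tL^u:=\tL^{e_0}+\sum\nolimits_{i=1}^{n_c}u_i\big(\tL^{e_i}-\tL^{e_0}\big).
\end{equation}
The operators $\LV^u$ satisfy the same identity. For a control~$u$ and $t\in[0,T]$, the prediction is $\tilde z_m(t;\cdot,u):=\tilde z(t)$, where
\begin{equation}\label{eq:surr}
 \dot{\tilde z}(s)=\tL^{u(t-s)}\tilde z(s),\quad s\in[0,t],\qquad\tilde z(0)=\PV\varphi.
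\end{equation}

The argument $t-s$ appears because pulling back observables reverses the order of composition, cf.~\cite{BK}. In fact, \eqref{eq:surr} is the usual lifted model. Write $\Psi=(\psi_1,\dots,\psi_N)^\top$ and $\PV\varphi=\gamma^\top\Psi$, and solve $\dot\xi(s)=(\tL^{u(s)})^\top\xi(s)$ with $\xi(0)=\Psi(x_0)$. The scalar product of $\xi(s)$ with the coefficient vector of $\tilde z(t-s)$ is constant, so $\tilde z_m(t;x_0,u)=\gamma^\top\xi(t)$. In \cite[Equation~(8)]{SWPPN}, $u(s)$ stands in place of $u(t-s)$, and then~\eqref{eq:claim} fails.

\begin{exmp}\label{ex:order}
Let $\XX=\UU=[0,1]$, $\dot x=u-x$ and $\varphi(x)=x$, and let $\VV$ contain the affine functions. These are mapped to affine functions by~$\calL^u$, so $\tL^u$ is exact on them. With $u(s)$ in~\eqref{eq:surr}, the prediction is $e^{-t}x_0+\int_0^te^{-s}u(s)\,\mathrm ds$, whereas the true value is $e^{-t}x_0+\int_0^te^{s-t}u(s)\,\mathrm ds$. For $u(s)=s$ and $t=1$, they differ by $3/e-1>0$, regardless of the mesh and the data.
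\end{exmp}

\section{Estimation error: A gradient bound}\label{sec:est}

We now prove the only probabilistic estimate needed for the main theorem. The data and the dictionary are those of~\cite{SWPPN}.

\begin{assum}\label{as:main}
The compact set $\XX$ has a Lipschitz boundary and a conforming simplicial triangulation of mesh size $h\in(0,1]$. For a fixed $\kappa>0$, each cell contains a ball of radius $\kappa h$ and has diameter at most~$h/\kappa$. The dictionary consists of the hat functions $\psi_j$ of all nodes~$p_j$. For each of $e_0,\dots,e_{n_c}$, the $m$ data points are independent and uniformly distributed on~$\XX$.
\end{assum}

Almost surely, no data point lies on the boundary of a cell, so~\eqref{eq:normal} makes sense. The letter $c$ denotes positive constants that depend only on $\XX$, $\kappa$, $\UU$, $T$, $\varphi$ and the~$g_i$. Let $I$ be nodal interpolation. We use the following standard consequences of scaling and Taylor's formula~\cite{QV}. For $v\in\VV$ and each cell~$S$,
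\begin{equation}\label{eq:inverse}
 \sum\nolimits_{p_j\in S}|v(p_j)|\le c|S|^{-1/2}\|v\|_{L^2(S)},\qquad h\|\nabla v\|\le c\|v\|.
\end{equation}
For a function $w$ on a cell, with Lipschitz constants taken on that cell,
\begin{equation}\label{eq:interp}
 |w-Iw|\le ch\Lip(w),\qquad|w-Iw|+h|\nabla(w-Iw)|\le ch^2\Lip(\nabla w).
\end{equation}

\begin{thm}\label{thm:est}
Let Assumption~\ref{as:main} hold, and let $\theta\in(0,1]$ and $\delta\in(0,1)$. If $m\ge c\,\theta^{-2}h^{-d}\log\frac2{h\delta}$, then, with probability at least $1-\delta$, the estimators are well defined and
\begin{equation}\label{eq:key}
 \|(\tL^u-\LV^u)v\|\le\theta\|\nabla v\|\qquad\forall\,v\in\VV,\ u\in\UU.
\end{equation}
\end{thm}

\begin{proof}
Put $\vartheta=\theta/c_0$, where $c_0\ge1$ is chosen below. Fix $k\in\{0,\dots,n_c\}$, let $f=f_{e_k}$, and let $R(q):=\langle q,1\rangle_m-\langle q,1\rangle$ be the quadrature error of the corresponding data. Consider the functions $q=\mathbf 1_S\psi_i\psi_j$ and $q=\mathbf 1_Sf^{(l)}\psi_j$, where $S$ is a cell, $p_i,p_j$ are vertices of~$S$, and $f^{(l)}$ is a component of~$f$. There are at most $ch^{-d}$ of them, and $|q|\le c\mathbf 1_S$.

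Bernstein's inequality states that the mean of $m$ i.i.d.\ centered variables, bounded by~$b$ and of variance at most~$\sigma^2$, exceeds $r$ in modulus with probability at most $2\exp(-mr^2/(2\sigma^2+2br/3))$. With $b=c$, $\sigma^2=c|S|$ and $r=\vartheta|S|$, it gives
\[
 \mathbb P\big(|R(q)|>\vartheta|S|\big)\le2\exp(-m\vartheta^2h^d/c).
\]
By a union bound and the choice of~$m$, with probability at least $1-\delta$ we have $|R(q)|\le\vartheta|S|$ for all $q$ and~$k$.

On this event, let $v,w\in\VV$. Expand them in hat functions on each cell, and note that $\nabla v$ is constant there. Then \eqref{eq:inverse} and the Cauchy--Schwarz inequality over the cells yield
\[
 |R(vw)|\le c\vartheta\|v\|\|w\|,\qquad|R(w\,f\cdot\nabla v)|\le c\vartheta\|\nabla v\|\|w\|.
\]
For large $c_0$, the first bound gives $\langle w,w\rangle_m\ge\frac12\|w\|^2$, so $\tL^{e_k}$ is well defined. Now take $\bar v=\LV^{e_k}v$ and $w=\tL^{e_k}v-\bar v$. We have $\|\bar v\|\le c\|\nabla v\|$ and $f\cdot\nabla v-\bar v\perp\VV$. Hence, by~\eqref{eq:normal},
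\[
 \tfrac12\|w\|^2\le\langle w,w\rangle_m=\langle f\cdot\nabla v-\bar v,w\rangle_m=R\big((f\cdot\nabla v-\bar v)w\big)\le c\vartheta\|\nabla v\|\|w\|.
\]
Thus $\|(\tL^{e_k}-\LV^{e_k})v\|\le c\vartheta\|\nabla v\|$ for all~$k$. Since $\UU$ is bounded, \eqref{eq:affine} gives~\eqref{eq:key} for large~$c_0$.
\end{proof}

Stability follows if the fields do not point out of~$\XX$, that is, if the outer normal $\nu$ satisfies
\begin{equation}\label{eq:inward}
 f_u\cdot\nu\le0\quad\text{a.e.\ on }\partial\XX\qquad\forall\,u\in\UU.
\end{equation}
This holds whenever $\XX$ is forward invariant under the constant controls in~$\UU$.

\begin{cor}\label{cor:stab}
Let Assumption~\ref{as:main} and~\eqref{eq:inward} hold, and let $v\in\VV$, $u\in\UU$. Then $\langle\LV^uv,v\rangle\le c\|v\|^2$. If also~\eqref{eq:key} holds, then
\[
 \langle\tL^uv,v\rangle\le c\|v\|^2+\theta\|\nabla v\|\|v\|.
\]
\end{cor}

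\begin{proof}
The divergence theorem gives $2\langle\LV^uv,v\rangle=\int_{\partial\XX}v^2f_u\cdot\nu-\int_\XX v^2\dv f_u\le c\|v\|^2$. Now apply~\eqref{eq:key}.
\end{proof}

\section{Finite-data bound for the prediction error}\label{sec:main}

We first prove the corrected form of \cite[Theorem~6]{SWPPN}, and then show that its additional hypotheses cannot be omitted.

\subsection{The error bound}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:main} and~\eqref{eq:inward} hold, and let $\varphi\in\mathcal C^2(\XX)$, $T>0$ and $\delta\in(0,1)$. Put $\alpha=1$ if the $g_i$ have locally Lipschitz derivatives, and $\alpha=\frac12$ if they are only locally Lipschitz. If $m\ge c\,h^{-2-d}\log\frac2{h\delta}$, then, with probability at least $1-\delta$, the surrogate~\eqref{eq:surr} satisfies
\[
 \|\varphi(x(t;\cdot,u))-\tilde z_m(t;\cdot,u)\|_{L^2(\calA(t))}\le c\,h^\alpha
\]
simultaneously for all controls $u$ and all $t\in[0,T]$.
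\end{thm}

\begin{proof}
We work on the event of Theorem~\ref{thm:est} with $\theta=h$. After multiplication by a smooth cut-off equal to one near~$\XX$, we may assume that $\varphi$ and the $g_i$ have compact support. This affects neither the surrogate nor the trajectories that stay in~$\XX$. Fix $u$ and~$t$, put $a(s)=f_{u(t-s)}$, and omit the superscript $u(t-s)$ of the generators.

Let $\alpha=1$. Define $z(s,x)$ as the value of $\varphi$ at time $t$ along the solution of~\eqref{eq:ode} that passes through $x$ at time $t-s$. Then $z(0)=\varphi$, and $z(t)=\varphi(x(t;\cdot,u))$ on~$\calA(t)$. The Jacobian $J$ of the flow solves $\dot J=Df_u\,J$ along trajectories. Gronwall's inequality, applied to $J$ and to the difference of two such Jacobians, gives
\begin{equation}\label{eq:reg}
 |\nabla z|\le c,\qquad\Lip(\nabla z(s))\le c\big(1+\max\nolimits_i\Lip(Dg_i)\big),
\end{equation}
where $c$ depends on the $g_i$ only through $\Lip(g_i)$. Since $z$ is Lipschitz in~$s$ and constant along trajectories, $\dot z=a\cdot\nabla z$ holds for all $x$ at every Lebesgue point $s$ of $u(t-\cdot)$.

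The difference $\zeta:=\tilde z-Iz\in\VV$ satisfies $\dot\zeta=\tL\zeta+r$, where
\begin{equation}\label{eq:res}
 r=(\tL-\LV)Iz+\PV\big[a\cdot\nabla(Iz-z)\big]+\PV\big[a\cdot\nabla z-I\dot z\big].
\end{equation}
By \eqref{eq:interp} and~\eqref{eq:reg}, we have $|\nabla(Iz-z)|\le ch$, hence $|\nabla Iz|\le c$, and also $|\dot z-I\dot z|\le ch$. With~\eqref{eq:key}, each term in~\eqref{eq:res} has norm at most~$ch$. Corollary~\ref{cor:stab} and~\eqref{eq:inverse} now give
\[
 \tfrac12\tfrac{\mathrm d}{\mathrm ds}\|\zeta\|^2\le c\|\zeta\|^2+\|r\|\|\zeta\|\le c\|\zeta\|^2+ch^2.
\]
As $\|\zeta(0)\|\le\|\varphi-I\varphi\|\le ch$, Gronwall's inequality yields $\|\zeta(t)\|\le ch$. Together with $\|z(t)-Iz(t)\|\le ch$, this proves the claim.

Let $\alpha=\frac12$. Keep $a$ and the surrogate, but define $z$ with the fields $g_i$ mollified at scale $\eta=\sqrt h$. The mollified fields are within $c\eta$ of the~$g_i$, and their first and second derivatives are bounded by $c$ and~$c/\eta$. Hence $z(t)$ is within $c\eta$ of $\varphi(x(t;\cdot,u))$ on $\calA(t)$ by Gronwall's inequality. Moreover, $|a\cdot\nabla z-\dot z|\le c\eta$ and $\Lip(\nabla z)\le c/\eta$ by~\eqref{eq:reg}. Thus \eqref{eq:res} gives $\|r\|\le c(\eta+h/\eta)\le c\sqrt h$, and we conclude as before.
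\end{proof}

\begin{rem}
For $\alpha=1$, the choice $h\asymp\varepsilon$ gives~\eqref{eq:claim} with $\underline m=\mathcal O(\varepsilon^{-2-d}\log\frac2{\varepsilon\delta})$. Since $\log y\le y$ and $d\ge1$, this implies the count $\mathcal O(\varepsilon^{-2-2d}\delta^{-1})$ of~\cite{SWPPN}. For $\alpha=\frac12$, the choice $h\asymp\varepsilon^2$ gives $\underline m=\mathcal O(\varepsilon^{-4-2d}\log\frac2{\varepsilon\delta})$.
\end{rem}

\subsection{Counterexamples}

Let $z_\VV$ be the prediction obtained with $\LV$ in place of $\tL$ in~\eqref{eq:surr}. We call its error in $L^2(\calA(t))$ the \textit{Galerkin error}. For a fixed mesh, Theorem~\ref{thm:est} shows that $\tilde z_m\to z_\VV$ in probability as $m\to\infty$. So if \eqref{eq:claim} holds for all large~$m$, the Galerkin error is at most~$\varepsilon$, and it suffices to bound that error from below.

To obtain one example for all fine meshes, we use a weak form of a result of M\"uller and Vr\v{s}ovsk\'y~\cite{MV}.

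\begin{lem}\label{lem:orbit}
Let $E_n$ be bounded linear maps from a Banach space $B$ into normed spaces, with $\|E_n\|\ge q^n$ for some $q>1$ and all large~$n$. Then every open ball in $B$ contains some $w$ with $\|E_nw\|\to\infty$.
\end{lem}

\begin{proof}
Choose unit vectors $w_n$ with $\|E_nw_n\|\ge\|E_n\|/2$. Let $w=w_0+\rho\sum_{n\ge1}n^{-2}\xi_nw_n$, where $w_0$ is the center of the ball, $\rho$ is half its radius, and the $\xi_n$ are independent and uniform on $[0,1]$. Let $n$ be large and fix all variables but~$\xi_n$. Two values of $\xi_n$ with $\|E_nw\|\le n$ differ by at most $4n^3/(\rho q^n)$. Hence $\sum_n\mathbb P(\|E_nw\|\le n)<\infty$, and the Borel--Cantelli lemma applies.
\end{proof}

The first counterexample concerns~\eqref{eq:inward}. It rests on a growing boundary mode, of the kind familiar from difference schemes~\cite{GKS}.

\begin{prop}\label{prop:outflow}
Let $\XX=[0,1]^2$ and $\dot x=(0,-1)^\top$. There are triangulations into congruent right isosceles triangles with legs $h=\frac1{2n}$, $n\ge1$, and an observable $\varphi\in\mathcal C^2(\XX)$ whose Galerkin error at $t=\frac12$ tends to infinity as $n\to\infty$.
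\end{prop}

\begin{proof}
Divide $\XX$ into squares of side~$h$, and call the line $x_1=ih$ even or odd according to the parity of~$i$. Cut each square along the diagonal whose upper end lies on an even line. Define $v\in\VV$ by $v(ih,jh)=3^{-j}\cos(i\pi/2)$. We claim that
\begin{equation}\label{eq:eigen}
 \LV v=\tfrac8{7h}\,v,
\end{equation}
i.e., that $-\partial_2v-\frac8{7h}v$ is orthogonal to all hat functions.

Odd lines are interior. Reflection in such a line locally preserves the mesh and changes the sign of~$v$, which settles the nodes on odd lines. For the other nodes, consider one square, with coordinates $(X,Y)\in[0,1]^2$ measured in units of $h$ from its odd side and from its bottom. The hat functions of its two nodes on the even side are $\psi_-=\max\{X-Y,0\}$ and $\psi_+=\min\{X,Y\}$, and $v$ is a multiple of $\hat v=3\psi_-+\psi_+$. We have $-\partial_Y\hat v=2\cdot\mathbf 1_{\{Y<X\}}$, as well as $\int\psi_-^2=\frac1{12}$, $\int\psi_-\psi_+=\frac1{24}$ and $\int\psi_+^2=\frac16$. Therefore
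\[
 \int(-\partial_Y\hat v)\,\psi_\pm=\frac13=\frac87\cdot\frac7{24}=\frac87\int\hat v\,\psi_\pm,
\]
which proves~\eqref{eq:eigen}.

On a reference triangle, choose three smooth functions, compactly supported in its interior, that have the same integrals against affine functions as the three barycentric coordinates. This is possible because no nonzero affine function annihilates all test functions. Substituting their affine images for the barycentric coordinates in~$v$, cell by cell, we obtain a smooth $\varphi_n$ with $\PV\varphi_n=v$ and $\|\varphi_n\|_{\mathcal C^2}\le ch^{-2}$.

Let $E_n$ map $\varphi\in\mathcal C_b^2(\RR^2)$ to $\exp(\frac12\LV)\PV\varphi\in L^2(\calA(\frac12))$. Here $\calA(\frac12)=[0,1]\times[\frac12,1]$ and $v(0,\frac12)=3^{-n}$. Testing with $\varphi_n$ and using \eqref{eq:inverse} and~\eqref{eq:eigen}, we find
\[
 \|E_n\|\ge c^{-1}h^3\big(e^{8/7}/3\big)^n.
\]
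Since $\log3<1.1<\frac87$, Lemma~\ref{lem:orbit} provides $\varphi$ with $\|E_n\varphi\|\to\infty$. The exact solution does not depend on~$n$, so the error diverges.
\end{proof}

The second counterexample shows that $\alpha=1$ fails for Lipschitz fields. The mechanism is the classical loss of order caused by numerical dispersion of rough data, cf.~\cite{BTW}.

\begin{prop}\label{prop:rough}
Divide $\XX=[0,1]^2$ into squares of side $h=2^{-n}$, cut along parallel diagonals, and let $\varphi(x)=x_2$, $T=\frac12$. There is a locally Lipschitz system satisfying~\eqref{eq:inward} for which the supremum of the Galerkin error over $u$ and~$t$, divided by~$h$, tends to infinity as $n\to\infty$.
\end{prop}

\begin{proof}
Let $\tau=\frac14$, $\UU=[0,1]^2$, $g_0=0$ and $g_1(x)=(0,4x_2\log w(x_1))^\top$, where the Lipschitz function $w$ with values in $[\frac14,\frac34]$ is chosen below. Let $g_2$ be smooth, supported in $(0,1)^2$, and equal to $(1,0)^\top$ on $[\frac18,\frac78]^2$. Then \eqref{eq:inward} holds and $\calA(t)=\XX$. Let $\calK_i$ be composition with the time-$\tau$ flow of~$g_i$, and put $G_i=\exp(\tau\LV^{e_i})\PV$. Corollary~\ref{cor:stab} gives $\|G_i\|\le c$. With $F_w(x):=x_2w(x_1)=\calK_1\varphi(x)$, we have
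\[
 (G_2-\calK_2)F_w=(G_2G_1-\calK_2\calK_1)\varphi-G_2(G_1-\calK_1)\varphi.
\]
The norm of the right-hand side is at most $c$ times the sum of two Galerkin errors, at times $2\tau$ and~$\tau$. Consider the linear map $E_n:w\mapsto h^{-1}(G_2-\calK_2)F_w$ from $W^{1,\infty}(0,1)$ to $L^2(\XX)$. By Lemma~\ref{lem:orbit}, applied near $w\equiv\frac12$, it suffices to show that $\|E_n\|\ge h^{-1/5}/c$ for large~$n$. Splitting into real and imaginary parts, we may test with complex~$w$.

For small $kh$, let
\[
 \omega:=\frac{3\sin kh}{h(2+\cos kh)}=k-\frac{k^5h^4}{180}+\mathcal O(k^7h^6).
\]
By continuity, there is $k\asymp h^{-4/5}$ with $(k-\omega)\tau=\pi$. Put $p=e^{\ii\omega s}Ie^{\ii kx_1}$ and $\varrho=(\partial_s-\partial_1)p$, so that $|\varrho|\le ck$. The function $p$ does not depend on~$x_2$, and the $x_2$-integral of an interior hat function $\psi_j$ is $h$ times a one-dimensional hat function. Hence $\int\varrho\psi_j$ is a multiple of $\omega h(2+\cos kh)/3-\sin kh=0$ for each interior node.

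Fix a smooth $\beta\ge0$, $\beta\not\equiv0$, supported in $[\frac12,\frac34]^2$. For $s\in[0,\tau]$, let $\beta_s(x)=\beta(x_1+s,x_2)$ and $Y(s)=\beta_sp$, so that $(\partial_s-\partial_1)Y=\beta_s\varrho$. On each cell, the second spatial derivatives of $Y$ and $\partial_sY$ are $\mathcal O(k)$ and $\mathcal O(k^2)$. Thus \eqref{eq:interp} gives
\[
 (\partial_s-\partial_1)IY=\beta_s\varrho+\mathcal O(hk),\qquad IY=\beta_se^{\ii(kx_1+\omega s)}+\mathcal O(hk).
\]
Take $w=e^{-\ii kx_1}$ and $v(s)=\exp(s\LV^{e_2})\PV F_w$, so that $\|v(s)\|\le c$. Since $g_2=(1,0)^\top$ on the support of~$IY$, integration by parts yields
\begin{align*}
 \frac{\mathrm d}{\mathrm ds}\int v\,IY&=\int v\,(\partial_s-\partial_1)IY\\
 &=\sum_jv(p_j)\int\psi_j\big(\beta_s-\beta_s(p_j)\big)\varrho+\mathcal O(hk)=\mathcal O(hk).
\end{align*}
Here we used that $\beta_s$ vanishes at boundary nodes, and that $\sum_j|v(p_j)|\int\psi_j\le c\|v\|$ by~\eqref{eq:inverse}. Put $W=\beta_\tau e^{\ii k(x_1+\tau)}$ and $b=\int x_2\beta>0$. By the choice of~$k$, we have $IY(\tau)=-W+\mathcal O(hk)$, while $\int v(0)\,IY(0)=b+\mathcal O(hk)$. Consequently,
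\[
 \int(G_2F_w)W=-b+\mathcal O(hk),\qquad\text{whereas}\qquad\int(\calK_2F_w)W=b.
\]
Since $hk\to0$ and $\|w\|_{W^{1,\infty}}\le ck$, we obtain $\|E_n\|\ge1/(chk)\ge h^{-1/5}/c$.
\end{proof}

\section{State constraints and optimal control}\label{sec:control}

In optimal control, the domain is often not invariant, but the trajectories of interest stay in a compact constraint set $K\subset\operatorname{int}\XX$, as in \cite[Section~5]{SWPPN}. In this situation, we can modify the surrogate instead of restricting the system.

Let $\calA_K(t)$ be defined like $\calA(t)$ with $K$ in place of~$\XX$. Fix $\chi\in\mathcal C_c^\infty(\operatorname{int}\XX)$ with $\chi=1$ on~$K$; constants may now depend on~$\chi$. Multiply each datum $(\calL^{e_k}\psi_j)(y_l)$ by $\chi(y_l)$. The resulting estimators, again denoted by~$\tL^u$, are those of the fields~$\chi g_i$. These fields satisfy~\eqref{eq:inward} and have the same trajectories in~$K$ as the~$g_i$. Hence Theorem~\ref{thm:main} bounds the error on $\calA_K(t)$ without any boundary condition on~\eqref{eq:ode}.

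To lower the amount of data for Lipschitz fields, define $\Delta_\VV:\VV\to\VV$ by $\langle\Delta_\VV v,w\rangle=-\langle\nabla v,\nabla w\rangle$ and replace~\eqref{eq:surr} by the bilinear system
\begin{equation}\label{eq:visc}
 \dot{\tilde z}(s)=\big(\tL^{u(t-s)}+\varepsilon^2\Delta_\VV\big)\tilde z(s),\qquad\tilde z(0)=\PV\varphi.
\end{equation}

\begin{prop}[General systems]\label{prop:general}
Let Assumption~\ref{as:main} hold, let the $g_i$ be locally Lipschitz, and let $\varphi\in\mathcal C^2(\XX)$, $T>0$ and $\varepsilon,\delta\in(0,1)$. If $h\le\varepsilon^{3/2}$ and $m\ge c\,\varepsilon^{-2}h^{-d}\log\frac2{h\delta}$, then, with probability at least $1-\delta$, the solution of~\eqref{eq:visc} satisfies
\[
 \|\varphi(x(t;\cdot,u))-\tilde z(t)\|_{L^2(\calA_K(t))}\le c\,\varepsilon
\]
simultaneously for all controls $u$ and all $t\in[0,T]$.
\end{prop}

\begin{proof}
Apply Theorem~\ref{thm:est} to the fields $\chi g_i$ with $\theta=\varepsilon$, and put $a(s)=\chi f_{u(t-s)}$. Define $z$ as in the proof of Theorem~\ref{thm:main}, with both $\varphi$ and the $\chi g_i$ mollified at scale~$\varepsilon$. Then $z(t)$ is within $c\varepsilon$ of $\varphi(x(t;\cdot,u))$ on $\calA_K(t)$, and $|a\cdot\nabla z-\dot z|\le c\varepsilon$. For $j=1,2,3$, the $j$-th derivatives of the mollified functions are bounded by $c\varepsilon^{1-j}$. Differentiating the ODE up to three times in the initial value and applying Gronwall's inequality, we get $|D^jz|\le c\varepsilon^{1-j}$. By the transport equation, $|D^2\dot z|\le c\varepsilon^{-2}$. As $h^2\le\varepsilon^3$, \eqref{eq:interp} yields
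\[
 |\nabla Iz|\le c,\qquad|z-Iz|\le c\varepsilon^2,\qquad|\dot z-I\dot z|\le c\varepsilon.
\]

The difference $\zeta=\tilde z-Iz$ solves $\dot\zeta=(\tL+\varepsilon^2\Delta_\VV)\zeta+r+\varepsilon^2\Delta_\VV Iz$ with $r$ from~\eqref{eq:res}. The first and third terms of $r$ have norm at most~$c\varepsilon$. Since $a$ vanishes on~$\partial\XX$, the second satisfies
\[
 \langle a\cdot\nabla(Iz-z),\zeta\rangle=\langle z-Iz,\dv(a\zeta)\rangle\le c\varepsilon^2\big(\|\zeta\|+\|\nabla\zeta\|\big).
\]
Moreover, $\varepsilon^2\langle\Delta_\VV Iz,\zeta\rangle\le c\varepsilon^2\|\nabla\zeta\|$. Corollary~\ref{cor:stab} and Young's inequality give
\begin{align*}
 \tfrac12\tfrac{\mathrm d}{\mathrm ds}\|\zeta\|^2
 &\le-\varepsilon^2\|\nabla\zeta\|^2+\varepsilon\|\nabla\zeta\|\big(\|\zeta\|+c\varepsilon\big)+c\|\zeta\|^2+c\varepsilon\|\zeta\|\\
 &\le c\|\zeta\|^2+c\varepsilon^2.
\end{align*}
Since $\|\zeta(0)\|\le c\varepsilon$, Gronwall's inequality completes the proof.
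\end{proof}

Take for $K$ the state domain of~\cite{SWPPN}, for $\XX$ a cube containing it in its interior, and $h\asymp\varepsilon^{3/2}$. After rescaling~$\varepsilon$, the modified surrogate satisfies~\eqref{eq:claim} on $\calA_K(t)$ for every system~\eqref{eq:ode}, with $h=\mathcal O(\varepsilon)$ and
\[
 \underline m=\mathcal O\big(\varepsilon^{-2-3d/2}\log\tfrac2{\varepsilon\delta}\big)=\mathcal O\big(\varepsilon^{-2-2d}\delta^{-1}\big).
\]
The underlying event~\eqref{eq:key} depends neither on the observable nor on the control. It therefore covers state-dependent stage costs and constraint functions of class $\mathcal C^2$ together, also for controls computed from the data.

\section{Conclusion and outlook}\label{sec:concl}

Measuring the estimation error against the gradient reduces the analysis of bilinear eDMD with linear finite elements to one energy estimate. With the right time order, and for fields that have Lipschitz derivatives and do not point out of the domain, this proves the bound of~\cite{SWPPN} with fewer data. For general systems, that bound is false, but its orders are attained with a larger sampling domain, a cut-off and a viscosity.

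One case is left open. For merely Lipschitz fields satisfying~\eqref{eq:inward}, we do not know whether the unmodified surrogate~\eqref{eq:surr} attains accuracy $\varepsilon$ from $\mathcal O(\varepsilon^{-2-2d}\delta^{-1})$ samples on a mesh of size~$o(\varepsilon)$.

\end{document}
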